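\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{microtype}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ExpSpace}{\textsc{ExpSpace}}
\newcommand{\Ack}{\textsc{Ackermann}}
\newcommand{\ein}{\mathit{in}}
\newcommand{\eout}{\mathit{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf Secret Protection in Labeled Petri Nets\\ with Order-Dependent Clearance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The secret protection problem (SPP) asks for a cheapest set of events to protect so that every execution reaching a secret collects enough clearance. For labeled Petri nets, it is known to be \ExpSpace-complete under two ways of counting protected events, the Parikh and the indicator semantics. We consider every fixed finite set of counting schemes that are computed by an unambiguous finite automaton with a Presburger-definable output. Such schemes may depend on the order of events, and their values may decrease. We prove a dichotomy with a decidable criterion. If some scheme has a pattern that we call a countdown, the decision version of SPP is \Ack-complete. Otherwise, it is primitive recursive. It is then \ExpSpace-complete if, in addition, no strongly connected component of the automata contains two disjoint cycles, which covers both known semantics. This last condition cannot be dropped: for every $d\ge3$, some countdown-free scheme makes the problem $\mathbf F_d$-hard.
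\end{abstract}

\section{Introduction}
The trust that a system places in a user depends on what the user has done, and often on the order in which it was done. A logout cancels earlier authentications, and a certificate can be revoked after it was issued. A policy that guards sensitive data has to remain correct under such rules.

The \emph{Secret Protection Problem} (SPP) of Matsui and Cai~\cite{MatsuiC19} asks which events should carry a security check, at the least total cost, so that no secret is reached with too little clearance. For finite automata, Ma and Cai gave a polynomial-time algorithm for uniquely labeled transitions~\cite{MaC22} and later treated more general requirements, including dynamic clearance~\cite{MaC25}. Masopust and Ve\v{c}e\v{r}a~\cite{MV2025} showed that the decision version is NP-complete if every occurrence of a protected event is counted (the Parikh semantics), and $\Sigma_2^P$-complete if each event is counted once (the indicator semantics).

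Haar, Masopust, and Ve\v{c}e\v{r}a~\cite{HMV25} moved the problem to labeled Petri nets. Their definition admits arbitrary counting functions, and they proved \ExpSpace-completeness for the Parikh semantics, the indicator semantics, and their combination. Their algorithm uses the increasing fragment of Yen's path logic~\cite{ATIG2011}. Both semantics ignore the order of events, and under both, clearance is never lost.

In this paper, we remove these two restrictions. A \emph{Presburger scheme} runs an unambiguous finite automaton on the execution and applies a Presburger-definable function to the numbers of times that its edges were used. For a fixed finite set of such schemes, the complexity of the decision version of SPP is governed by one pattern, called a \emph{countdown}, in which arbitrarily many earlier repetitions are cancelled by equally many later ones, but not by fewer. We prove the following.
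\begin{enumerate}
\item If some scheme has a countdown, the problem is \Ack-complete. Otherwise, it is primitive recursive. It is decidable which case holds.
\item Without countdowns, the problem is \ExpSpace-complete if the automata are \emph{unnested}, that is, if no strongly connected component contains two disjoint cycles.
\item For every $d\ge 3$, there is a scheme without countdowns for which the problem is $\mathbf F_d$-hard.
\end{enumerate}
The second result contains the \ExpSpace-completeness theorems of~\cite{HMV25} as the case of two particular one-state automata. By the first, it cannot be extended to any further unnested scheme. The order of events matters: there is a scheme that is \Ack-complete while its mirror image is \ExpSpace-complete. The third result shows that, for general automata, infinitely many complexity levels occur between these two.

Our upper bounds shorten executions by Rackoff's method~\cite{Rackoff78}. As in the work of Atig, Meyer, Muskalla, and Saivasan~\cite{AMMS17}, the result is a subsequence of the original execution. This would suffice if deleting events could never increase clearance. Our main task is to choose the subsequence so that any increase exposes a countdown. To this end, we cut paths at rarely used edges, an idea from the decomposition algorithm for reachability~\cite{Kosaraju82,LS19}. Only the automata of the schemes are decomposed, so the depth of the decomposition does not depend on the net. Our schemes are a function-valued form of Parikh automata~\cite{KR03} in their unambiguous version~\cite{CFM13}. A classification in a similar spirit, for semilinear targets in systems with one counter, is due to Shakiba, Sinclair-Banks, and Zetzsche~\cite{SSZ25}.

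\section{Preliminaries}
We write $\N=\{0,1,\dots\}$, $\varepsilon$ for the empty string, and $|w|_a$ for the number of occurrences of $a$ in $w$.

A set of the form $\{b+y_1v_1+\dots+y_rv_r\mid y_i\in\N\}$, with $b,v_i\in\N^k$, is \emph{linear} with \emph{base} $b$ and \emph{periods} $v_i$. Finite unions of linear sets are \emph{semilinear}. These are effectively the sets definable in Presburger arithmetic, and hence by Boolean combinations of linear inequalities and congruences~\cite{GS66}.

For a path $\rho$ in a finite automaton with edge set $E$, the vector $\#\rho\in\N^E$ counts the uses of each edge. A \emph{cycle} is a closed path, not necessarily simple. A \emph{circulation} is a vector of $\N^E$ whose inflow equals its outflow at every state. By Euler's theorem, a circulation with connected support is the count vector of a cycle through any state of that support.

We use the fast-growing complexity classes $\mathbf F_3\subsetneq\mathbf F_4\subsetneq\cdots$ and $\Ack=\mathbf F_\omega$ of~\cite{Schmitz16}. They are closed under complement. The union of the classes $\mathbf F_d$, $d\in\N$, consists of the primitive recursive problems, and no \Ack-hard problem belongs to it.

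\subsection{Labeled Petri nets}
A \emph{labeled Petri net} $\mathcal N=(P,T,\mathcal F,\Sigma,\lambda)$ has places $P$, transitions $T$, arc weights $\mathcal F$, and a labeling $\lambda\colon T\to\Sigma$, which extends to sequences. A \emph{marking} is a vector $M\in\N^P$, and $|M|$ is its total number of tokens. A transition $t$ can fire in $M$ if $M(p)\ge\mathcal F(p,t)$ for all $p$, and it adds $\mathcal F(t,p)-\mathcal F(p,t)$ tokens to each place $p$. We write $M\xrightarrow{\sigma}M'$ if firing the sequence $\sigma$ leads from $M$ to $M'$.

We need three known results.
\begin{enumerate}
\item[(R1)] Deciding whether a given place can be marked is \ExpSpace-hard~\cite{Lipton76}.
\item[(R2)] Reachability, equivalently reachability of the zero marking, is \Ack-complete~\cite{LS19,CO21,Leroux21}.
\item[(R3)] For every $d\ge3$, there is a dimension in which reachability in vector addition systems with states is $\mathbf F_d$-hard~\cite{CO21}. In every fixed dimension, the length of a shortest witness is bounded by a primitive recursive function of the input size~\cite{LS19}.
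\end{enumerate}

\section{Secret Protection Problem}
We follow~\cite{HMV25}. An instance consists of a labeled Petri net $\mathcal N$, an initial marking $M_0$, a \emph{security requirement} $\ell\colon P\to\N$ that vanishes on initially marked places, and a set $\Sigma_p\subseteq\Sigma$ of \emph{protectable events}. Each $a\in\Sigma_p$ has a \emph{clearance} $\gamma(a)\in\N$, a nonnegative rational \emph{cost} $c(a)$, and a \emph{counting function} $\chi_a$. As in~\cite{MV2025}, we let $\chi_a\colon\Sigma^*\to\N$ see all events. Numbers are written in binary.

A \emph{policy} is a set $\mathcal P\subseteq\Sigma_p$, and its cost is $\sum_{a\in\mathcal P}c(a)$. A \emph{violation} of $\mathcal P$ is a firing sequence $M_0\xrightarrow{\sigma}M$ such that, for some place $p$ with $M(p)>0$,
\[
  \sum_{a\in\mathcal P}\gamma(a)\,\chi_a(\lambda(\sigma))<\ell(p)\,.
\]
A policy without violations is \emph{valid}.

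\begin{definition}[Presburger scheme]
Let $\mathcal A$ be a finite automaton over $\Gamma$, with edge set $E$, in which every string $w$ labels exactly one accepting path $\rho_w$. Let $\psi\colon\N^E\to\N$ have a Presburger-definable graph. The pair $(\mathcal A,\psi)$ is a \emph{scheme}, and we identify it with the function $f(w)=\psi(\#\rho_w)$. The scheme is \emph{unnested} if any two nonempty cycles in the same strongly connected component of $\mathcal A$ share a state.
\end{definition}

\begin{definition}[$\Phi$-SPP and BC-$\Phi$-SPP]
Let $\Phi$ be a fixed finite nonempty set of schemes. An instance specifies, for each $a\in\Sigma_p$, a scheme $f_a\in\Phi$ and a morphism $h_a$ that maps every event to a letter of $f_a$ or to $\varepsilon$. The counting function of $a$ is $\chi_a=f_a\circ h_a$. The problem \emph{$\Phi$-SPP} is to find a valid policy of minimum cost, or to report that there is none. Its budget-constrained version \emph{BC-$\Phi$-SPP} asks whether some valid policy costs at most a given $W\in\N$.
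\end{definition}

A \emph{pattern} with $k\ge1$ loops is a map on $\N^k$ of the form
\[
  w(x)=\alpha_0\,u_1^{x_1}\,\alpha_1\cdots u_k^{x_k}\,\alpha_k\,,
\]
where the $\alpha_i$ and $u_i$ are strings. We call $x$ \emph{diagonal} if all its entries are equal.

\begin{definition}[Countdown]
A \emph{countdown} of $f$ is a pattern $w$ with $k\ge2$ loops and a number $s\in\N$ such that, for all $x_1\ge\dots\ge x_k\ge0$,
\begin{itemize}
\item $f(w(x))\le s$ if $x$ is diagonal, and
\item $f(w(x))>s$ if $x_{k-1}>x_k$.
\end{itemize}
A scheme without a countdown is \emph{countdown-free}, and so is a set of such schemes.
\end{definition}

The following schemes are all unnested.

\emph{Parikh and indicator semantics.} These are the schemes $|w|$ and $\min(|w|,1)$ over one letter, where $h_a$ erases all events except $a$. They are countdown-free, because deleting letters does not increase them, and so $f(w(1,\dots,1,0))\le f(w(1,\dots,1))$.

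\emph{Sessions.} Let $f(w)$ be the number of checks after the last logout in $w$, or in all of $w$ if there is no logout. A two-state automaton computes $f$ by guessing the last logout. For positive exponents, $f(w(x))$ is nondecreasing in $x$. Hence $f(w(2,\dots,2,1))\le f(w(2,\dots,2))$, and $f$ is countdown-free.

\emph{Revocation and its mirror image.} Let $f(w)=1$ if $w=\mathsf c^i\mathsf r^j$ with $i>j$, and $f(w)=0$ otherwise. Then $\mathsf c^{x_1}\mathsf r^{x_2}$ is a countdown with $s=0$. The mirror image $f'$, which is $1$ exactly on the strings $\mathsf r^j\mathsf c^i$ with $i>j$, has no countdown. Indeed, a countdown would have $s=0$ and $w(3,\dots,3,2)\in\mathsf r^*\mathsf c^*$, so every $u_i$ would lie in $\mathsf r^*$ or $\mathsf c^*$. If $u_k\in\mathsf c^*$, then $f'(w(3,\dots,3))=1$. Otherwise, all $u_i$ lie in $\mathsf r^*$, and $f'(w(y+1,\dots,y+1,y))=0$ for large $y$. Both cases contradict the definition.

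We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a fixed finite nonempty set of schemes.
\begin{enumerate}
\item If some scheme of $\Phi$ has a countdown, then BC-$\Phi$-SPP is \Ack-complete.
\item If $\Phi$ is countdown-free, then $\Phi$-SPP is solvable in primitive recursive time.
\item If $\Phi$ is countdown-free and all its schemes are unnested, then $\Phi$-SPP is solvable in exponential space and BC-$\Phi$-SPP is \ExpSpace-complete.
\end{enumerate}
It is decidable whether a scheme has a countdown. Moreover, for every $d\ge3$, there is a countdown-free scheme $f$ such that BC-$\{f\}$-SPP is $\mathbf F_d$-hard.
\end{theorem}

\section{Countdown-Free SPP}
In this section, we prove the upper bounds for countdown-free schemes and then the corresponding lower bounds.

We first show that, without countdowns, a bound on $f$ along the diagonal of a pattern carries over to some rapidly decreasing exponents. A vector $x\in\N^k$ is \emph{$C$-steep} if $x_k\ge C$ and $x_i\ge Cx_{i+1}$ for all $i<k$.

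\begin{lemma}\label{lem:steep}
Let $f$ be countdown-free, let $w$ be a pattern, and let $s\in\N$. If the set $X=\{x\mid f(w(x))\le s\}$ is semilinear and contains all diagonal vectors, then it contains a $C$-steep vector for every integer $C\ge1$.
\end{lemma}
\begin{proof}
We use induction on the number $k$ of loops. The case $k=1$ is trivial. For $k\ge2$, write
\[
  X'=\{x\in X\mid x_1\ge\dots\ge x_k\ge C\}
\]
as a finite union of linear sets. All their periods have nonincreasing entries. Since $x_{k-1}$ is unbounded on $X'$, some period $v$ has $v_{k-1}>0$. Choose one that minimizes $v_k/v_{k-1}$, and let $b$ be the base of its linear set.

Suppose that $v_k>0$. By minimality, the linear function $\mu(x)=v_kx_{k-1}-v_{k-1}x_k$ is at most $0$ on all periods, so it has a maximum $\mu^*$ on $X'$. Choose $D\in\N$ with $\mu(b)+Dv_kv_{k-1}>\mu^*$, and substitute $x_i=b_i+Dv_iy_i$ into $w$. This gives a pattern in $y$. If $y$ is diagonal, then $x\in X'$. If $y_1\ge\dots\ge y_{k-1}>y_k$, then $x_1\ge\dots\ge x_k\ge C$ and $\mu(x)>\mu^*$, so $x\notin X$. The new pattern is thus a countdown, a contradiction.

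Hence $v_k=0$. Substitute $x_i=b_i+v_iy_i$ for $i<k$, and $x_k=b_k$. The resulting pattern has $k-1$ loops and satisfies the assumptions of the lemma. By induction, some $C'$-steep $y$ yields $x\in X$, where $C'=C\max_i(b_i+v_i)$. Since $v_i\ge1$ and $y_i\ge1$ for $i<k$, we have $y_i\le x_i\le(b_i+v_i)y_i$. Together with $x_k=b_k\ge C$, this shows that $x$ is $C$-steep.
\end{proof}

For each scheme, fix a formula $\varphi(z,s)$ expressing $\psi(z)\le s$ as a Boolean combination of congruences and inequalities $H(z)\ge\theta(s)$. Here $H$ is a linear form and $\theta$ is an affine function, both with integer coefficients. We call these $H$ the \emph{forms} of the scheme. Let $\pi\ge1$ be a common multiple of all moduli used in $\Phi$.

Consider $s\in\N$, an accepting path $\rho$, and cycles $u_1,\dots,u_k$ attached to $\rho$ in this order, with all entries of each $\#u_j$ divisible by $\pi$. Cycles may be empty, and several may be attached at the same position. The \emph{limit valuation} makes an inequality with form $H$ true if the first nonzero number among $H(\#u_1),\dots,H(\#u_k)$ is positive, and false if it is negative. Inequalities for which all these numbers vanish, and all congruences, keep their truth values at $(\#\rho,s)$. With $U=\sum_j\#u_j$, we call these data a \emph{trap} if
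\begin{enumerate}
\item[(T1)] $\varphi(\#\rho,s)$ holds, $H(U)\ge0$ for every inequality that is true at $(\#\rho,s)$, and $H(U)\le0$ for every inequality that is false there; and
\item[(T2)] $\varphi$ is false under the limit valuation.
\end{enumerate}

\begin{lemma}\label{lem:trap}
A countdown-free scheme has no trap.
\end{lemma}
\begin{proof}
Given a trap, let $w(x)$ be the label of the path obtained from $\rho$ by inserting $x_j$ copies of each $u_j$. The count vector of this path is affine in $x$, so the set $X$ of Lemma~\ref{lem:steep} is semilinear. By (T1), no atom of $\varphi$ changes its value along the diagonal, so $X$ contains all diagonal vectors. For large $C$, every $C$-steep $x$ realizes the limit valuation, and lies outside $X$ by (T2). This contradicts Lemma~\ref{lem:steep}.
\end{proof}

To construct traps, we will turn small values of linear forms into zeros while keeping the signs of large values.

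\begin{lemma}\label{lem:round}
Consider $\nu$ linear forms on $\Z^d$ with integer coefficients of absolute value at most $r\ge1$, and put $C=(dr)^{(d+1)(\nu+1)}$. For all $z\in\Z^d$ and $K\ge1$, there is $g\in\Z^d$ such that, for each of the forms $L$,
\begin{itemize}
\item $L(g)$ is zero or has the sign of $L(z)$,
\item $L(g)=0$ if $|L(z)|\le K$, and
\item $L(g)\ne0$ if $|L(z)|>CK$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $C_0=(dr)^{d+1}$. For some $K_1=C_0^jK$ with $0\le j\le\nu$, no value $|L(z)|$ lies in $(K_1,C_0K_1]$. Take a maximal linearly independent set among the forms with $|L(z)|\le K_1$. By Cramer's rule, some rational vector $z^\circ$ with entries of absolute value at most $(dr)^dK_1$ agrees with $z$ on these forms. Then $L(z-z^\circ)=0$ whenever $|L(z)|\le K_1$. Every other form satisfies $|L(z)|>C_0K_1\ge|L(z^\circ)|$, so it has the same sign on $z-z^\circ$ as on $z$. Let $g$ be a positive multiple of $z-z^\circ$ with integer entries.
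\end{proof}

For the next two lemmata, fix an instance of size at most $n$, a policy $\mathcal P$, and a violation $\sigma$ at a place $p$. We may assume that $n$ exceeds a constant depending only on $\Phi$, and all constants in $O(\cdot)$ depend only on $\Phi$. We discard the events of clearance zero from $\mathcal P$. For $a\in\mathcal P$, let $\rho_a$ be the accepting path for $h_a(\lambda(\sigma))$, and let $s_a=\chi_a(\lambda(\sigma))$. Then $s_a<\ell(p)\le2^n$.

A \emph{decomposition} cuts each $\rho_a$ into consecutive subpaths, called \emph{phases}. Different paths are cut independently. Let $\kappa$ be the total number of phases. The \emph{values} of the decomposition are the following $O(\kappa)$ numbers: the number of uses of each edge in each phase, and $|H(\#\rho)|$ for each prefix $\rho$ of a path $\rho_a$ that ends with a phase and each form $H$ of $f_a$.

For $K\in\N$, put $\widehat K=K^{2^{n^2}}$. An edge is \emph{heavy} in a phase if it is used there at least $\widehat K$ times. The decomposition is \emph{$K$-separated} if
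\begin{enumerate}
\item[(S1)] $K\ge2^{(\kappa+n)^3}$,
\item[(S2)] every value is at most $K$ or at least $\widehat K$, and
\item[(S3)] the heavy edges of each phase form a connected graph, or there are none.
\end{enumerate}

\begin{lemma}\label{lem:sep}
There is a $K$-separated decomposition in which $\widehat K$ is bounded by a primitive recursive function of $n$ that depends only on $\Phi$. If all schemes are unnested, there is one with $\widehat K\le2^{2^{O(n^3)}}$.
\end{lemma}
\begin{proof}
Given any decomposition, let $K_0=2^{(\kappa+n)^3}$ and $K_{j+1}=\widehat{K_j}$. For some $j=O(\kappa)$, the open interval $(K_j,K_{j+1})$ contains no value. Then $K=K_j$ satisfies (S1) and (S2), and
\begin{equation}\label{eq:gap}
  \log_2\widehat K\le(\kappa+n)^3\cdot2^{O(n^2(\kappa+1))}\,.
\end{equation}

Assume first that the schemes are unnested. Cut each path after every edge that leaves a strongly connected component, and choose $K$ as above. Then $\kappa=O(n)$, which gives the stated bound. To verify (S3), split the edges of a phase into a simple path and simple cycles. A heavy edge lies on at least $\widehat K-1$ of these cycles, and at most $|E|K<\widehat K-1$ of them contain an edge that is not heavy. Thus, every heavy edge lies on a cycle of heavy edges. These cycles belong to one component, so any two of them share a state.

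In general, start with one phase per path and proceed in rounds. In each round, choose $K$ as above, and stop if (S3) holds. Otherwise, take a phase that violates (S3). The edges used by a path are connected, so this phase uses, besides its heavy edges, some edge at most $K$ times. Cut the phase before and after each occurrence of that edge. This gives at most $2K+1$ nonempty pieces, each with fewer distinct edges than the original phase. The process stops because the paths are finite.

By~\eqref{eq:gap}, there is an increasing elementary function $\eta$, with $\eta(x)\ge x$, such that one round raises $\kappa+n$ to at most $\eta(\kappa+n)$. Define primitive recursive functions by $G_0(x)=x$ and $G_{j+1}(x)=(G_j\circ\eta)^{x+1}(x)$, where the exponent denotes iteration. We claim that consecutive rounds that cut only phases with at most $j$ distinct edges raise $\kappa+n$ from at most $x$ to at most $G_j(x)$. For $j=0$, there are no such rounds. For $j+1$, the rounds create no phase with exactly $j+1$ distinct edges, so at most $x$ of them cut such a phase. The other rounds form at most $x+1$ blocks, to which the induction hypothesis applies. This proves the claim.

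If every automaton of $\Phi$ has at most $e$ edges, the process therefore ends with $\kappa+n\le G_e(2n)$. One more application of~\eqref{eq:gap} completes the proof.
\end{proof}

The next lemma is the core of the upper bounds.

\begin{lemma}\label{lem:short}
If no scheme of $\Phi$ has a trap and there is a $K$-separated decomposition, then $\mathcal P$ has a violation of length at most $\widehat K$.
\end{lemma}
\begin{proof}
We construct a short subsequence $\sigma'$ of $\sigma$ that marks $p$, and then show that $\chi_a(\lambda(\sigma'))\le s_a$ for all $a\in\mathcal P$.

\textbf{Step 1: Shortening.} Number the steps of $\sigma$ from $1$ to $|\sigma|$, and let time $t$ be the moment after step $t$. In each step, each path $\rho_a$ advances by at most one edge. For every phase, fix a \emph{cut time} at which its path is at the end of that phase, using $|\sigma|$ for the last phases.

The \emph{counters} are the places of $\mathcal N$ and the pairs $(a,H)$, where $a\in\mathcal P$ and $H$ is a form of $f_a$. The value of $(a,H)$ is $H$ applied to the count vector of the current prefix of $\rho_a$. There are $D=O(n)$ counters. Their initial values, their changes in one step, and the arc weights are at most $2^n$ in absolute value.

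The \emph{control} at time $t$ consists of the number of cut times up to $t$, the current states of all paths $\rho_a$, and their current edge counts modulo $\pi$. There are at most $R=(\kappa+1)2^{O(n)}$ controls, and $2^{n+1}R\le K$ by (S1). Define
\[
  L_j=\sum_{i<j}R\,(2B_i)^i\,,\qquad B_j=K^3+2^nL_j
\]
for $j\ge0$. Then $B_{j+1}=B_j+2^nR(2B_j)^j\le B_j^{2j+2}$, and hence
\[
  B_{D+1}\le K^{3\cdot2^{D+1}(D+1)!}<\widehat K\,.
\]

At time $0$, all counters are \emph{active}. At each later time, as long as $j\ge1$ counters are active and one of them has absolute value at least $B_j$, we deactivate that counter permanently. The \emph{signature} of a time consists of its control, the set of counters that remain active, and their values. Since the active sets form a chain, at most $R(2B_j)^j$ signatures have exactly $j$ active counters.

View $\sigma$ as a walk through its signatures, and erase loops until no signature repeats. The remaining steps form $\sigma'$, and $|\sigma'|<L_{D+1}<\widehat K$. A step that reaches a cut time or deactivates a counter lies on no loop, and is therefore kept. By induction along $\sigma'$, after a kept step $t$, the states, the residues, and the counters that were active before this step are the same as in $\sigma$ at time $t$.

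Suppose that a counter is deactivated at time $t$, when $j$ counters are active. After step $t$ of $\sigma'$, it has absolute value at least $B_j$, and fewer than $L_j$ steps follow. From then on, it keeps its sign in $\sigma'$ and has absolute value at least $K^3$. Thus, every place either has the same number of tokens as in $\sigma$ or has at least $K^3\ge2^n$ tokens. It follows that $\sigma'$ can fire and marks $p$.

\textbf{Step 2: Two families of circulations.} Fix $a\in\mathcal P$, and write $\rho=\rho_a$ and $s=s_a$. Let $z_1,\dots,z_k$ be the count vectors of the phases of $\rho$. The kept steps form an accepting path $\rho'$ for $h_a(\lambda(\sigma'))$, with $\#\rho'\equiv\#\rho\pmod\pi$. The cut times divide $\rho'$ into $k$ paths with count vectors $z'_i\le z_i$.

For a form $H$, let $i(H)$ be the first phase at whose cut time $(a,H)$ is inactive, with $i(H)=\infty$ if there is none. For $i<i(H)$, Step~1 gives
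\begin{equation}\label{eq:active}
  H(z'_1+\dots+z'_i)=H(z_1+\dots+z_i)\in[-K,K]\,.
\end{equation}
The range follows from (S2), because the absolute value of an active counter is below $\widehat K$. For $i\ge i(H)$, the number $H(z'_1+\dots+z'_i)$ has absolute value at least $K^3$ and a sign $\epsilon_H$ that does not depend on $i$.

We apply Lemma~\ref{lem:round} in dimension $k|E|$, once to $(z_1,\dots,z_k)$ and once to $(z'_1,\dots,z'_k)$. In both cases, we use the following $O(k)$ forms: all coordinates; inflow minus outflow for each phase and state; and each $H$ applied to the sum of the first $i$ vectors, for each $i$. The constant of the lemma is $2^{O(k^2\log(k+1))}$, which is at most $K$ by (S1). Call the results $(g_1,\dots,g_k)$ and $(g'_1,\dots,g'_k)$.

Along a path, inflow and outflow differ by at most one at each state, so all $g_i$ and $g'_i$ are circulations. By (S2), the support of $g_i$ is exactly the set of heavy edges of phase $i$. Since $z'_i\le z_i$, it contains the support of $g'_i$. By~\eqref{eq:active},
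\[
  H(g_i)=H(g'_i)=0\quad\text{for }i<i(H)\,.
\]
If $i(H)$ is finite, then $H(g'_1+\dots+g'_{i(H)})$ has sign $\epsilon_H$, and therefore so does $H(g'_{i(H)})$.

\textbf{Step 3: Comparing the clearances.} Put
\[
  v_i=\pi(N_1g'_i+g_i)\,,\qquad \bar v_i=\pi N_2g_i-v_i\,.
\]
Choose the integer $N_1\ge1$ so large that $H(v_{i(H)})$ has sign $\epsilon_H$ whenever $i(H)$ is finite. Then choose $N_2$ so large that every $\bar v_i$ is positive on the heavy edges of phase $i$. Both $v_i$ and $\bar v_i$ are circulations whose support is this set of edges. By (S3), they are the count vectors of cycles $u_i$ and $\bar u_i$ through a common state of phase $i$; both cycles are empty if no edge is heavy. Attach $u_1,\bar u_1,\dots,u_k,\bar u_k$ to $\rho$ in this order.

These cycles satisfy (T1). Indeed, $\varphi(\#\rho,s)$ holds, and their total count vector is $U=\pi N_2\sum_ig_i$. If $|H(\#\rho)|\le K$, then $H(U)=0$. Otherwise, $H(U)$ has the sign of $H(\#\rho)$ by (S2). This sign also decides every inequality $H(\#\rho)\ge\theta(s)$, because $|\theta(s)|=O(2^n)\le K$.

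Since there is no trap, $\varphi$ is true under the limit valuation. We claim that this is the valuation at $(\#\rho',s)$. The congruences agree because $\#\rho'\equiv\#\rho\pmod\pi$. If $i(H)=\infty$, then $H$ vanishes on all the cycles, and $H(\#\rho')=H(\#\rho)$ by~\eqref{eq:active}. Otherwise, the first cycle on which $H$ is nonzero is $u_{i(H)}$, where its sign is $\epsilon_H$. The number $H(\#\rho')$ has the same sign and exceeds $|\theta(s)|$ in absolute value. This proves the claim.

Hence $\chi_a(\lambda(\sigma'))=\psi(\#\rho')\le s_a$ for every $a\in\mathcal P$, and $\sigma'$ is a violation.
\end{proof}

\begin{theorem}\label{thm:upper}
If no scheme of $\Phi$ has a trap, in particular if $\Phi$ is countdown-free, then $\Phi$-SPP is solvable in primitive recursive time. If the schemes are also unnested, then $\Phi$-SPP is solvable in exponential space and BC-$\Phi$-SPP is \ExpSpace-complete.
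\end{theorem}
\begin{proof}
By Lemmata~\ref{lem:trap}, \ref{lem:sep}, and~\ref{lem:short}, every invalid policy has a violation of length at most $\Lambda(n)$. Here $\Lambda$ is primitive recursive in general, and $\Lambda(n)=2^{2^{O(n^3)}}$ for unnested schemes.

To detect invalidity, guess such a violation and the paths $\rho_a$ step by step. It suffices to store the marking, the states, the edge counts, and a step counter. At the end, check that the paths accept, guess a marked place $p$ and numbers $s_a<\ell(p)$ with $\sum_a\gamma(a)s_a<\ell(p)$, and check the formulas $\varphi(\#\rho_a,s_a)$. This takes space polynomial in $n+\log\Lambda(n)$, and by Savitch's theorem, so does a deterministic test. We run the test on all policies and keep a cheapest valid one.

For hardness, take a net with an initially empty place $p$. Let $\ell(p)=1$, let all other requirements be zero, and take one protectable event of cost $1$ and the budget $W=0$. Only the empty policy is affordable, and it is valid if and only if $p$ cannot be marked. The claim follows from (R1).
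\end{proof}

The remaining lower bounds use nets with a sequential control, implemented by a single control token. Such a net \emph{emits} a string by firing a chain of transitions labeled by its letters. Its last transition moves the control token to the only secret place, after which nothing can fire. This transition carries the only protectable event $a$, and we set $\gamma(a)=c(a)=W=1$. The morphism $h_a$ keeps the emitted letters and erases the labels of all other transitions.

To \emph{run a net $N$ from a pool} means the following. The pool is a place outside $N$. First, the initial marking of $N$ is created, and the same number of tokens is removed from the pool. Then any number of transitions of $N$ fire, each modified to change the pool by the opposite of its total effect on $N$. Nothing is emitted. The number of tokens in $N$ and the pool together is constant, and a firing sequence of $N$ can be simulated whenever none of its markings has more tokens than this constant.

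We now show that the primitive recursive bound cannot be improved to any fixed level. The construction uses a weak computer for a fast-growing function, in the style of Mayr and Meyer~\cite{MM81}.

\begin{theorem}\label{thm:Fd}
For every $d\ge3$, there is a countdown-free scheme $f$ with a deterministic automaton such that BC-$\{f\}$-SPP is $\mathbf F_d$-hard.
\end{theorem}
\begin{proof}
Take a dimension as in (R3). Representing states by places, we turn an instance of size $n$ into a Petri net $N$ in which the zero marking is reachable if and only if the instance is positive. In that case, it is reachable through markings with at most $B(n)$ tokens, for a primitive recursive function $B$. Let $A_0(n)=2n$ and $A_{j+1}(n)=A_j^n(1)$. These functions eventually dominate every primitive recursive function, so we can fix $e\ge1$ and $n_0$ with $A_e(n+n_0)\ge B(n)$ for all $n$.

\textbf{Step 1: The scheme.} Consider a graph with states $q_j,\bar q_j$ for $0\le j\le e$, whose edges act on counters $y,y_0,\dots,y_e$ as follows, where $1\le j\le e$:
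\[
\begin{array}{ll@{\quad}ll}
 q_0\to q_0 & y{-}1,\ y_0{+}2 & q_j\to q_j & y{-}1,\ y_j{+}1\\
 q_0\to\bar q_0 & \text{no effect} & q_j\to\bar q_j & y{+}1\\
 \bar q_0\to\bar q_0 & y_0{-}1,\ y{+}1 & \bar q_j\to q_{j-1} & y_j{-}1\\
 & & \bar q_{j-1}\to\bar q_j & \text{no effect.}
\end{array}
\]
Add a loop $\ein$ at $q_e$ with effect $y{+}1$ and a loop $\eout$ at $\bar q_e$ with effect $y{-}1$.

Without these two loops, and with all counters staying nonnegative, one can go from $q_j$ with $y=n$ to $\bar q_j$ with $y=A_j(n)$, restoring the other counters. This is clear for $j=0$. For $j\ge1$, move $y$ to $y_j$, enter $\bar q_j$ with $y=1$, and run level $j-1$ exactly $n$ times.

Every nonempty cycle without $\ein$ has a negative effect on some counter. To see this, let $j$ be the largest index such that the cycle uses $\bar q_j\to q_{j-1}$. The cycle cannot enter $q_j$, so it decreases $y_j$. If there is no such $j$, the cycle repeats a single self-loop, which decreases a counter.

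Let $\Gamma$ be the set of edges. Call $w\in\Gamma^*$ \emph{unfinished} if it is a path from $q_e$ whose total effect is positive on $y$ and nonnegative on every $y_j$. Define $f(w)=|w|_{\ein}+1$ if $w$ is unfinished, and $f(w)=|w|_{\ein}$ otherwise. The graph, completed by a sink state, is a deterministic automaton for this scheme.

\textbf{Step 2: There is no countdown.} Suppose that $w$ and $s$ form one. As $f$ is bounded on the diagonal, no $u_i$ contains $\ein$, and all strings $w(x)$ contain $\ein$ at most $s$ times. Hence $w(x)$ is unfinished whenever $x_1\ge\dots\ge x_{k-1}>x_k$.

Since $w(1,\dots,1,0)\ne w(0,\dots,0)$, some $u_j$ with $j<k$ is nonempty. Take the least such $j$. Let $x_1=\dots=x_j=m$, let $x_k=0$, and set the other exponents to $1$. Then $w(x)$ is unfinished for all $m\ge1$. The case $m=2$ shows that $u_j$ is a cycle, so it has a negative effect on some counter. For large $m$, the total effect of $w(x)$ on that counter is negative, a contradiction.

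\textbf{Step 3: The reduction.} We build a net that has the counters as places and emits the edges that it executes. It executes $\ein$ exactly $n+n_0$ times, and then follows the graph to $\bar q_e$ without $\ein$ and $\eout$. Next, it runs $N$ from the pool $y$, executes $\eout$ any number of times, and marks the secret place, whose requirement is $n+n_0+1$.

The emitted string is a path with a nonnegative effect on every $y_j$. Its effect on $y$ is the number of tokens left in $y$ and in $N$. If the zero marking of $N$ is not reachable, the string is therefore always unfinished, and the policy $\{a\}$ is valid. If it is reachable, the net can put $A_e(n+n_0)\ge B(n)$ tokens into $y$, reach the zero marking of $N$, and empty $y$. The clearance is then at most $n+n_0$, and no policy is valid. Since $\mathbf F_d$ is closed under complement, the theorem follows.
\end{proof}

\section{SPP with Countdowns}
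We now show that a single countdown makes SPP as hard as reachability.

\begin{theorem}\label{thm:ack}
If some scheme of $\Phi$ has a countdown, then BC-$\Phi$-SPP is \Ack-complete.
\end{theorem}
\begin{proof}
For membership, fix a policy and a place $p$. Form the product of $\mathcal N$ with the automata of the protected events, and count the uses of their edges in fresh places. A violation at $p$ exists if and only if this net reaches a certain Presburger-definable set of markings. A semilinear representation of the set can be computed in elementary time. Reaching a linear set reduces to reaching the zero marking: add a final mode that subtracts the base once and the periods arbitrarily often. Over all policies and places, this gives elementarily many reachability queries of elementary size, and (R2) applies.

For hardness, let $w$ and $s$ be a countdown of $f\in\Phi$, and let $N$ be a Petri net with an initial marking. We build a net with fresh places $r_1,\dots,r_{k-1}$ that proceeds as follows.
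\begin{enumerate}
\item Emit $\alpha_0$. Any number of times, emit $u_1$ and add a token to $r_1$. Emit $\alpha_1$.
\item For $i=2,\dots,k-1$ in turn: any number of times, move a token from $r_{i-1}$ to $r_i$ and emit $u_i$; then emit $\alpha_i$.
\item Run $N$ from the pool $r_{k-1}$.
\item Any number of times, remove a token from $r_{k-1}$ and emit $u_k$. Emit $\alpha_k$, and mark the secret place.
\end{enumerate}
We set $f_a=f$ and give the secret place the requirement $s+1$.

Every execution that marks the secret place emits a string $w(x)$ with $x_1\ge\dots\ge x_{k-1}\ge x_k+|M|$, where $M$ is the last marking of $N$. If the zero marking is not reachable in $N$, then $x_{k-1}>x_k$ and $f(w(x))\ge s+1$, so the policy $\{a\}$ is valid. If it is reachable, then a sufficiently large pool allows an execution in which $x$ is diagonal. Its clearance is at most $s$, and no policy is valid. The claim follows from (R2) and closure under complement.
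\end{proof}

It remains to show that the criterion is effective.

\begin{theorem}\label{thm:decide}
A scheme has a countdown if and only if it has a trap. Given the automaton and a Presburger formula for $\psi$, this property is decidable.
\end{theorem}
\begin{proof}
A scheme with a trap has a countdown by Lemma~\ref{lem:trap}. If $f$ has no trap, then BC-$\{f\}$-SPP is primitive recursive by Theorem~\ref{thm:upper}. It is then not \Ack-hard, so $f$ has no countdown by Theorem~\ref{thm:ack}.

Let the scheme have $r$ forms and the state set $Q$. Call a cycle of a trap \emph{leading} if it is the first one on which some form is nonzero. There are at most $r$ leading cycles, and they divide the other cycles into at most $r+1$ groups. Within a group, concatenate all cycles attached at the same state, and attach the result at the position of the first of them. This changes neither $U$ nor the limit valuation. Hence, if there is a trap, there is one with at most $r+(r+1)|Q|$ cycles.

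There are finitely many choices for the number of cycles, the states at which they are attached, and the endpoints of $\rho$. By Parikh's theorem, the count vectors of the paths between two given states form an effectively semilinear set. Conditions (T1) and (T2) are Presburger conditions on $s$ and on the count vectors of the cycles and of the segments of $\rho$. The existence of a trap is thus expressed by a sentence of Presburger arithmetic.
\end{proof}

\section{Discussion and Conclusion}
Theorems~\ref{thm:upper}, \ref{thm:Fd}, \ref{thm:ack}, and~\ref{thm:decide} together prove Theorem~\ref{thm:main}. For unnested schemes, the classification is exact.

\begin{corollary}
Let $\Phi$ be a fixed finite nonempty set of unnested schemes. Then BC-$\Phi$-SPP is \ExpSpace-complete if $\Phi$ is countdown-free, and \Ack-complete otherwise. Both statements remain true for instances with a single protectable event of clearance one.
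\end{corollary}
\begin{proof}
The reductions of Theorems~\ref{thm:upper} and~\ref{thm:ack} need only one protectable event, and its clearance can be one.
\end{proof}

The criterion is checked for each scheme separately. Countdown-free unnested schemes can therefore be combined freely within exponential space, as was shown in~\cite{HMV25} for the Parikh and indicator semantics. For example, sessions that end with a logout can be added to these two semantics without leaving \ExpSpace, whereas the revocation scheme of Section~III cannot.

For countdown-free schemes that are not unnested, we have shown that each gives a primitive recursive problem and that no single class $\mathbf F_d$ contains all these problems. We have not determined the exact level of a given scheme. Computing this level, and deciding when it is \ExpSpace, are left open.

\end{document}
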